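# THE PRICE OF OMITTED DERIVATIVES IN BILEVEL INCENTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BiGAP method learns incentives for a general-sum questioner–solver game without differentiating either player's loss with respect to the opponent's policy. We determine what this omission costs any algorithm that seeks an $\epsilon$-stationary point of the equilibrium objective. Let the game be strongly monotone, with total policy dimension $d$. With the omitted derivatives, the query complexity is $\Theta(\epsilon^{-2})$. Without them, it is $\Theta(d\epsilon^{-2})$ when the players' losses have Lipschitz Hessians. If the losses have one more bounded derivative, it becomes

$$\Theta\big(\epsilon^{-2}+\min\{(d/\epsilon)^{3/2},\ d\epsilon^{-2}\}\big),$$

and no higher fixed order of smoothness improves it. For such games, the omission is free up to constants exactly when $d=\mathcal O(\epsilon^{-1/3})$. The bounds hold for every $d\ge2$ and have no logarithmic gaps. The upper bounds are deterministic. The lower bounds hold for randomized algorithms with exact best responses, even on KL-regularized games with Gaussian policies.

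## 1 INTRODUCTION

Incentive design chooses rewards so that an equilibrium of interacting learners performs well on an external task. Anonymous (2027) formulates language model self-improvement in this way. A questioner and a solver form the lower level (LL), and an incentive model forms the upper level (UL). The proposed method, BiGAP, follows a mixed operator in which each policy is penalized only for its own best-response gap. Consequently, the derivative of the solver's loss with respect to the questioner is never computed, nor is its counterpart for the questioner.

**From operator residuals to incentive quality.** The guarantees for BiGAP concern the operator residual and the LL Nash error. These quantities need not say anything about the incentives. Take

$$g_Q=\tfrac12(\phi-x)^2,\qquad g_S=\tfrac12(\psi-\phi)^2,\qquad f=\sin\psi .$$

The incentive $x$ steers the questioner $\phi$, which steers the solver $\psi$, so the task loss at equilibrium is $\sin x$. For any penalty $\lambda>0$, the mixed operator is

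$$\big(\lambda(x-\phi),\ \lambda(\phi-x),\ \cos\psi+\lambda(\psi-\phi)\big),$$

and it has a zero above every $x$.

**A question about information.** Could another algorithm use the same information efficiently? In a zero-sum game nothing is missing, because each omitted derivative is minus the opponent's own gradient. For general-sum games, Ho et al. (2026) show that a natural estimator built from this information is biased. They obtain complexity $\widetilde{\mathcal O}(\epsilon^{-2})$ by using cross-player derivatives. Their analysis does not decide whether those derivatives are necessary.

We make three contributions:

- **The optimal complexity without cross-player derivatives.** We give matching bounds for every policy dimension and every LL smoothness order $p\ge3$.
- **An optimal algorithm.** It stores a linear model of the missing information and refreshes its two coefficients at different frequencies. Its query count is independent of the incentive dimension.
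- **The number of cross-player derivatives needed.** For smooth games in high dimension, we determine how many must be evaluated to recover the $\epsilon^{-2}$ rate.

Appendix A discusses earlier work and the origins of our tools.

## 2 Bilevel Incentive Design with Unilateral Information

### 2.1 Lower Level: A Smooth General-Sum Game

Let $x\in\mathbb R^{d_x}$ be the incentives and $y=(\phi,\psi)\in\mathbb R^d$ the policies. The questioner minimizes $g_Q(x,y)$ over $\phi$, and the solver minimizes $g_S(x,y)$ over $\psi$. Write $G=(\nabla_\phi g_Q,\nabla_\psi g_S)$.

Fix an integer $p\ge3$ and constants $0<\mu\le1/2$ and $L\ge2$. Asymptotic notation hides dependence on $(p,\mu,L)$ only. Derivatives are measured in Euclidean operator norm.

**Assumption 2.1.** The map $G(x,\cdot)$ is $\mu$-strongly monotone for every $x$. Both losses are $C^p$, with $\|D^jg_i\|\le L$ for $2\le j\le p$.

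The game then has a unique Nash equilibrium $y^\star(x)$.

### 2.2 Upper Level: Stationarity at Equilibrium

The designer minimizes $F(x)=f(x,y^\star(x))$.

**Assumption 2.2.** The gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla_yf\|\le L$. Moreover, $\|y^\star(0)\|\le L$ and $F(0)-\inf F\le L$.

### 2.3 The Unilateral Oracle

A *unilateral query* at $(x,\phi,\psi)$ returns

$$f,\quad\nabla f,\quad g_Q,\quad\nabla_{(x,\phi)}g_Q,\quad g_S,\quad\nabla_{(x,\psi)}g_S,$$

together with both exact best responses $\phi^{\rm br}$ and $\psi^{\rm br}$. A *full query* also returns $\nabla_\psi g_Q$ and $\nabla_\phi g_S$. BiGAP's operator is determined by three unilateral queries, at $(x,\phi,\psi)$, $(x,\phi^{\rm br},\psi)$ and $(x,\phi,\psi^{\rm br})$.

Let $\mathsf U_p(d,\epsilon)$ be the least unilateral query budget with which a randomized algorithm finds $\widehat x$ satisfying $\|\nabla F(\widehat x)\|\le\epsilon$, with probability at least $2/3$, on every instance above. The dimension $d_x$ and the split of $d$ between the players are arbitrary. Algorithms are measurable and use exact real arithmetic.

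## 3 Incentive Learning with a Lazy Adjoint

### 3.1 The Missing Product

For $X=(x,y,v)$, define

$$\mathcal B(X)=D_xG(x,y)^\top v,\qquad \mathcal J(X)=D_yG(x,y)^\top v .$$

Let $v^\star(x)$ solve $\nabla_yf+\mathcal J=0$ at $y=y^\star(x)$. It lies in the ball $\mathcal V=\{v:\|v\|\le L/\mu\}$. Implicit differentiation gives $\nabla F=\nabla_xf+\mathcal B$ at $(x,y^\star,v^\star)$.

Finite differences recover $\mathcal B$, $\mathcal J$ and, when $p\ge4$, $D\mathcal J$. They use $\mathcal O(1)$, $\mathcal O(d)$ and $\mathcal O(d^2)$ unilateral queries, respectively (Lemma B.1). The expensive part of an adjoint iteration is therefore $\mathcal J$.

### 3.2 Coupled Updates and Delayed Refreshes

**Algorithm 1: Lazy Adjoint Descent**

**Require:** tolerance $\bar\epsilon\le1$, steps $\eta,\beta$, radii $\rho_1\le\rho_2$, and $X_0=0$.

For $t=0,\dots,H-1$, where $H=\lceil\bar\epsilon^{-2}\rceil$:

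1. If $t=0$ or $\|X_t-X'\|>\rho_1$, set $X'=X_t$ and estimate $\mathcal J(X')$.
2. If $t=0$ or $\|X_t-X''\|>\rho_2$, set $X''=X_t$ and estimate $D\mathcal J(X'')$.
3. From the stored estimates, form $\widehat{\mathcal J}_t\approx\mathcal J(X')+D\mathcal J(X'')(X_t-X')$. Compute a fresh estimate $\widehat{\mathcal B}_t$ of $\mathcal B(X_t)$.
4. At $(x_t,y_t)$, form $R_t=(R^x_t,R^y_t,R^v_t)=(\nabla_xf+\widehat{\mathcal B}_t,\ G,\ \nabla_yf+\widehat{\mathcal J}_t)$.
5. Set $x_{t+1}=x_t-\eta R_t^x$, $\ y_{t+1}=y_t-\beta R_t^y$, and $v_{t+1}=\operatorname{proj}_{\mathcal V}(v_t-\beta R_t^v)$.

**Return** the $x_t$ with the smallest $\|R_t\|$.

The *direct variant* skips steps 1–2 and estimates $\mathcal J(X_t)$ afresh in step 3.

## 4 Complexity Guarantees

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1** (Price of the omitted derivatives). *There is $\epsilon_0>0$, depending only on $(p,\mu,L)$, such that for all $d\ge2$ and $0<\epsilon\le\epsilon_0$,*

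$$\mathsf U_p(d,\epsilon)=\begin{cases}\Theta(d\epsilon^{-2}),&p=3,\\[2pt] \Theta\big(\epsilon^{-2}+\min\{(d/\epsilon)^{3/2},d\epsilon^{-2}\}\big),&p\ge4.\end{cases}$$

*With full queries, the complexity is $\Theta(\epsilon^{-2})$. Algorithm 1 or its direct variant attains each upper bound.*

| Oracle | $d\le\epsilon^{-1/3}$ | $\epsilon^{-1/3}\le d\le\epsilon^{-1}$ | $d\ge\epsilon^{-1}$ |
|---|---|---|---|
| Full | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Unilateral, $p\ge4$ | $\epsilon^{-2}$ | $(d/\epsilon)^{3/2}$ | $d\epsilon^{-2}$ |
| Unilateral, $p=3$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ |

In the hard instances, every stationary point lies beyond a sequence of checkpoints. Passing a checkpoint requires finding a hidden vector of dimension $\Theta(d)$. The omitted derivative $\nabla_\phi g_S$ contains a noisy copy of this vector, but a unilateral query reads only one linear measurement of the copies. Smoothness of the game limits how many independent vectors fit along the path, which produces the different rates.

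### 4.2 From Abstract Games to Policies and Derivative Budgets

**Corollary 4.2** (KL-regularized policies). *The lower bounds remain valid when each loss is a negative expected reward plus a KL penalty to a fixed reference, with Gaussian questioner and solver policies parameterized by their means.*

**Corollary 4.3** (Necessary cross-player derivatives). *Let $p\ge4$, $\epsilon\le\epsilon_0$ and $d\epsilon^{1/3}\to\infty$. To find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2})$ queries in total, a budget of*

$$\Theta\big(\min\{\sqrt d\,\epsilon^{-3/2},\epsilon^{-2}\}\big)$$

*full queries is necessary and sufficient.*

**Scope.** We assume strong monotonicity of the LL game, whereas BiGAP's analysis assumes a weak Minty condition on its operator and finite action sets. Our hard UL losses have only Lipschitz gradients, and $d_x$ is polynomial in $d$ and $1/\epsilon$. These losses also depend directly on $x$. BiGAP's general operator permits this, although its task-failure loss has no such dependence. We do not claim the lower bounds for that narrower model.

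All three results are proved in Appendix B.

## 5 Conclusion

Omitting cross-player derivatives loses no information in a zero-sum game, but can cost a factor of the policy dimension in a general-sum game. One extra derivative of the losses removes this cost up to dimension $\epsilon^{-1/3}$ and reduces it up to dimension $\epsilon^{-1}$. Beyond that, neither further LL smoothness nor exact best responses help. The corresponding question for sampled feedback remains open.

## A Related Work

**Bilevel optimization over games.** First-order methods attain $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity for one strongly convex follower (Chen et al., 2025). Zheng et al. (2026) treat zero-sum Markov games. Niu et al. (2025) study several followers and ask for lower bounds. The closest work is Ho et al. (2026), who identify the need for a transposed Jacobian and recover it by differencing full gradients. Our full-query bound uses the same device. It removes their logarithm and does not need a Lipschitz UL Hessian. Our main contribution is the tight complexity when this device is unavailable.

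**Restricted derivative information.** Fischer & Paccagnan (2026) give methods for a known leader objective with black-box followers, and Boullé et al. (2024) study operator learning without adjoints. For exact function values, Xia & Yuan (2026) prove a randomized $\Omega(d\epsilon^{-2})$ bound when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Peng et al. (2026) give deterministic bounds that also allow gradient projections. Our oracle reveals the entire UL gradient, and both transitions in Theorem 4.1 occur below that range of dimensions.

**Techniques.** The simultaneous $(x,y,v)$ iteration is that of Dagréou et al. (2022). Saving a factor $\sqrt d$ by reusing curvature comes from Doikov et al. (2023), with finite-difference versions by Doikov & Grapiglia (2023). Sequentially hidden directions and radial cutoffs follow Carmon et al. (2020). Orthogonalizing adaptive queries against Gaussian noise is standard; see Simchowitz et al. (2018).

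## B Proofs of the Complexity Bounds

Throughout, $C$ denotes a constant depending at most on $(p,\mu,L)$, which may change between occurrences.

### B.1 Upper Bounds

**Lemma B.1** (Finite differences). *For $v\in\mathcal V$, unilateral queries recover the following to any prescribed accuracy: $\mathcal B$ with $3$ queries, $\mathcal J$ with $d+1$, and, if $p\ge4$, $D\mathcal J$ with $\mathcal O(d^2)$. With full queries, the last two counts are $3$ and $\mathcal O(d)$.*

*Proof.* By symmetry of second derivatives, $\mathcal B$ is the derivative at $t=0$ of

$$\nabla_xg_Q(x,\phi+tv_\phi,\psi)+\nabla_xg_S(x,\phi,\psi+tv_\psi).$$

With full queries, replacing $\nabla_x$ by $\nabla_y$ gives $\mathcal J$. With unilateral queries, differencing $G$ along the $d$ policy coordinates gives $D_yG$, and hence $\mathcal J$.

For $D\mathcal J$, we have $D_v\mathcal J=D_yG^\top$. The block $D_y\mathcal J$ needs $d+1$ evaluations of $\mathcal J$. The $j$th row of $D_x\mathcal J$ is $\partial_{y_j}\mathcal B^\top$, so this block needs $d+1$ evaluations of $\mathcal B$. Assumption 2.1 bounds all Taylor remainders. In nested differences, choose the inner step after the outer one. □

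**Lemma B.2** (Accuracy and path length). *There are constant steps $\eta,\beta$ with the following property. If $\widehat{\mathcal B}_t$ and $\widehat{\mathcal J}_t$ always have error at most $\bar\epsilon$, then*

$$\|\nabla F(\widehat x)\|\le C\bar\epsilon,\qquad \sum_{t<H}\|X_{t+1}-X_t\|\le C/\bar\epsilon.$$

*Proof.* Since $\|D_yG^{-1}\|\le1/\mu$, the formulas in Section 3.1 show that $y^\star$, $v^\star$ and $\nabla F$ are $C$-Lipschitz. Take $\beta=\mu/(2L^2)$. Then

$$\|I-\beta D_yG\|\le q:=\sqrt{1-\mu^2/(2L^2)}<1.$$

Put $e_t^y=\|y_t-y^\star(x_t)\|$ and $e_t^v=\|v_t-v^\star(x_t)\|$. Projection onto $\mathcal V$ is nonexpansive and fixes $v^\star$, so

$$e^y_{t+1}\le qe^y_t+C\eta\|R^x_t\|,\qquad e^v_{t+1}\le qe_t^v+Ce_t^y+C\eta\|R_t^x\|+\beta\bar\epsilon.$$

For a sufficiently large constant $C'$, the quantity $E_t=C'e_t^y+e_t^v$ satisfies

$$E_{t+1}\le\tfrac{1+q}2E_t+C\eta\|R_t^x\|+C\bar\epsilon.$$

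Since $E_0\le C$ and $H\bar\epsilon^2\le2$, Young's convolution inequality gives

$$\sum_{t<H}E_t^2\le C+C\eta^2\sum_{t<H}\|R_t^x\|^2,\tag{1}$$

with $C$ independent of $\eta$.

We also have $\|R_t^x-\nabla F(x_t)\|\le CE_t+\bar\epsilon$. For small $\eta$, smoothness gives

$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2+\tfrac\eta2\|R_t^x-\nabla F(x_t)\|^2.$$

Summing yields $\sum\|R_t^x\|^2\le4L/\eta+C+C\sum E_t^2$. Fix $\eta$ small enough to absorb the last term of (1). Both sums are then at most $C$. Since $\|R_t^y\|+\|R_t^v\|\le CE_t+\bar\epsilon$, we obtain $\sum\|R_t\|^2\le C$. Cauchy–Schwarz gives the path bound.

Finally, strong monotonicity gives $\mu e_t^y\le\|R_t^y\|$ and $\mu e_t^v\le\|R_t^v\|+Ce_t^y+\bar\epsilon$. Hence $\|\nabla F(x_t)\|\le C(\|R_t\|+\bar\epsilon)$, and the smallest residual is at most $C\bar\epsilon$. □

*Proof of the upper bounds in Theorem 4.1.* Take $\bar\epsilon$ to be a small constant multiple of $\epsilon$. The direct variant uses $\mathcal O(d\epsilon^{-2})$ unilateral queries or $\mathcal O(\epsilon^{-2})$ full queries.

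It remains to treat $p\ge4$ and $d\le1/\epsilon$. Here $D\mathcal J$ is $C$-Lipschitz on $\{v\in\mathcal V\}$. The model in step 3 therefore has error at most $C\rho_1(\rho_1+\rho_2)$, plus an arbitrarily small differencing error. Choose $\rho_2=d\rho_1$, with $\rho_1$ a small constant multiple of $\sqrt{\bar\epsilon/d}$. Then Lemma B.2 applies.

Consecutive refreshes in step $j\in\{1,2\}$ are separated by path length more than $\rho_j$. The total cost is thus

$$\mathcal O\Big(\epsilon^{-2}+d^2+\frac d{\epsilon\rho_1}+\frac{d^2}{\epsilon\rho_2}\Big)=\mathcal O\big(\epsilon^{-2}+(d/\epsilon)^{3/2}\big).\qquad\square$$

### B.2 Construction of the Hard Games

The incentive will be $x=(s,u,w,\theta)$. The scalar $s$ is a clock and $u$ records progress. The address $\theta$ selects a hidden vector, and $w$ is a guess for that vector.

**Cutoffs.** Fix smooth functions $\alpha,\sigma:\mathbb R\to[0,1]$. The bump $\alpha$ is supported in $[1/8,7/8]$ and equals one on $[1/4,3/4]$. The step $\sigma$ is nondecreasing, zero up to $1/4$, and one from $3/4$ onward.

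Let $\Pi(v)=\vartheta(\|v\|)v/\|v\|$, with $\Pi(0)=0$. Here $\vartheta$ is smooth, $0\le\vartheta'\le1$, $\vartheta(t)=t$ for $t\le20$, and $\vartheta$ is constant for $t\ge21$. Then $\Pi$ is $1$-Lipschitz, satisfies $\|\Pi(v)\|\le\min\{\|v\|,21\}$, and has dimension-independent bounds on each derivative. Write $\Pi_\ell(v)=\ell\,\Pi(v/\ell)$.

**Scales and checkpoints.** Let $m\ge m_0$, where $m_0\ge64$ is a large absolute constant. Let $1/\delta,r_1,r_2\in\{1,4,16,\dots\}$, and require

$$r_1,r_2\le m,\qquad \ell:=r_1r_2^2\delta\le1,\qquad \ell\ge1/16\ \text{ if }p\ge4.\tag{2}$$

Set $\ell_1=r_2\delta$ and $\ell_2=r_1\ell_1$, so that $\ell=r_2\ell_2$ and $\ell_1\ell_2/\ell=\delta$. Partition $[0,1/\delta]$ into intervals of each of the lengths $\delta,\ell_1,\ell_2,\ell$. These partitions are nested. Call the $\delta$-intervals *cells*, numbered $1,\dots,n$ with $n=\delta^{-2}$.

A cell is *central* if its middle half lies in the middle halves of all three intervals containing it. From each $\ell_1$-interval that has a central cell, select one as a *checkpoint*.

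When an interval is split into $4^j$ equal parts, at least half of the parts have their middle half inside its middle half. So every $\ell$-interval contains a checkpoint, and the number $T$ of checkpoints satisfies

$$T\ge n/(4r_2).\tag{3}$$

**Hidden tensors.** For each $\ell$-interval $[i\ell,(i+1)\ell]$, draw a bilinear map $A_i:\mathbb R^{r_1}\times\mathbb R^{r_2}\to\mathbb R^m$. Each *fiber* $A_i[e_j,e_{j'}]$ is $b+\xi$, with all variables independent and

$$b\sim N(0,I/m),\qquad\xi\sim N(0,I/(1024m)).$$

We call $b$ the fiber's *key*. There are $n/r_2\le4T$ fibers. Let $\mathcal E$ be the event that every $\|A_i\|\le16$ and every $\|\xi\|\le1/16$.

The norm of $A_i$ is at most twice the maximum of its trilinear form over $1/6$-nets of three spheres. Each net has at most $13^m$ points. By Gaussian tail bounds, one tensor violates $\mathcal E$ with probability at most $2\cdot13^{3m}e^{-16m}+m^2e^{-m/2}\le1/2$. There are at most $T$ tensors, so independence gives

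$$\Pr(\mathcal E)\ge2^{-T}.\tag{4}$$

Until Appendix B.4, we assume $\mathcal E$.

**Guiding the guess.** For $w\in\mathbb R^m$ and $\theta=(\theta_1,\theta_2)\in\mathbb R^{r_1}\times\mathbb R^{r_2}$, define

$$a(s,\theta)=\ell\sum_i\alpha(s/\ell-i)\,A_i[\Pi(\theta_1/\ell),\Pi(\theta_2/\ell)],\qquad h(s,w,\theta)=\langle a(s,\theta),\Pi_\ell(w)\rangle.$$

The intended address at time $s$ is $\gamma=(\gamma_1,\gamma_2)$, where

$$\gamma_j(s)=\ell_j\sum_{i\in\mathbb Z}\alpha(s/\ell_j-i)\,e_{i\bmod r_j}.$$

Always $\|a(s,\gamma(s))\|\le16\delta$. On the middle half of checkpoint $k$, the vector $a(s,\gamma(s))/\delta$ equals a single fiber, whose key we denote by $b_k$. Distinct checkpoints use distinct fibers.

To keep $\theta$ near $\gamma(s)$, set

$$P(s,\theta)=\sum_{j=1}^2\Big(\tfrac12\|\theta_j\|^2-\langle\gamma_j(s),\Pi_{\ell_j}(\theta_j)\rangle+\tfrac12\|\gamma_j(s)\|^2\Big)\ge0 .$$

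Write $e=\|\theta-\gamma(s)\|$. For an absolute constant $C_0\ge1$, the map $a$ is $C_0$-Lipschitz and

$$\|D^2P\|\le C_0,\qquad|\partial_sP|\le C_0e,\qquad\|\nabla_\theta P\|\ge e/2.\tag{5}$$

The first bound holds because the $k$th derivatives of $\gamma_j$ and $\Pi_{\ell_j}$ are $\mathcal O(\ell_j^{1-k})$ for $k=0,1,2$. The second follows from $\partial_sP=\sum_j\langle\gamma_j',\Pi_{\ell_j}(\gamma_j)-\Pi_{\ell_j}(\theta_j)\rangle$. For the third, $\nabla_{\theta_j}P=\theta_j-\gamma_j$ when $\|\theta_j\|\le20\ell_j$. Otherwise its norm is at least $\|\theta_j\|-\ell_j\ge\|\theta_j-\gamma_j\|/2$.

With $K=2304C_0^2$, define

$$W(s,w,\theta)=KP(s,\theta)+\tfrac12\|w\|^2-h(s,w,\theta).$$

**Lemma B.3** (Tracking). *If $\|\nabla_{(w,\theta)}W\|\le\delta/32$, then $\|w-a(s,\gamma(s))\|\le\delta/16$ and $|\partial_sW|\le C_1\delta$, where $C_1=90C_0^2$.*

*Proof.* Since $\nabla_wW=w-D\Pi_\ell(w)^\top a(s,\theta)$, we have $\|w\|\le17\delta+C_0e$. The $\theta$-gradient and (5) give

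$$Ke/2\le\delta+C_0\|w\|\le18C_0\delta+C_0^2e.$$

Thus $Ke\le72C_0\delta$, which means $C_0e\le\delta/32$. Now $\|w\|\le18\delta<20\ell$, so $D\Pi_\ell(w)=I$ and $\|w-a(s,\theta)\|\le\delta/32$. The first claim follows. Finally, $|\partial_sW|\le KC_0e+C_0\|w\|\le C_1\delta$. □

**Advancing the clock.** Let $N=\lfloor mT/64\rfloor$ and $M=8Nn$. Independently of the tensors and keys, draw $o_1,\dots,o_n$ independently and uniformly from the standard basis of $\mathbb R^M$. For $u=(u_1,\dots,u_n)\in(\mathbb R^M)^n$, set

$$\omega_k=(1-4\|u_k-o_k\|^2)_+^2,\qquad \chi_k=(1-\|u_k-o_k\|^2/8)_+^2,\qquad\omega_0=\chi_0=1.$$

Let $\Lambda_k(w)=1-\sigma(16\|w-b_k\|^2)$ if cell $k$ is a checkpoint, and $\Lambda_k=1$ otherwise. Define

$$\zeta_0(t)=1-\sigma(t),\qquad\zeta_k(t)=\sigma(t-k+1)-\sigma(t-k)\quad(1\le k\le n).$$

These weights are nonnegative, and their sum is at most one, with equality for $t\le n$. Two weights are positive together only if they are $\zeta_{k-1},\zeta_k$ and $t$ is in the middle half of $[k-1,k]$. For $t>n$, only $\zeta_n$ can be positive.

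Put $Z_k(t)=\int_0^t\zeta_k$, so that $0\le Z_k\le1$ for $k\ge1$. Set

$$\Gamma(t,u,w)=64\sum_{k=1}^n\alpha(t-k+1)\Lambda_k(w)(\omega_{k-1}\chi_k+\omega_k\chi_{k-1}),$$

$$U(t,u,w)=\tfrac12\|u\|^2+B\Big(\frac t4-\sum_{k=0}^n(1+Z_k(t))\,\omega_k\Big)-\Gamma(t,u,w).$$

At most one summand of $\Gamma$ is nonzero at any $t$, so $\|\nabla\Gamma\|\le C_2$ for an absolute constant $C_2$. Choose $\nu=1/(32(1+C_2))$ and $B=8(2+C_2+C_1/\nu)$, and define

$$\Phi(x)=W(s,w,\theta)+\nu\delta^2U(s/\delta,u/\delta,w/\delta).$$

At an incentive $x$, the symbols $\omega_k,\chi_k,\Lambda_k$ refer to these rescaled arguments.

**The game.** For $\phi\in\mathbb R^{m+r_1+r_2}$, $\psi\in\mathbb R$ and a small constant $c>0$, let

$$\begin{aligned}
g_Q&=\tfrac12\|\phi-(w,\theta)\|^2,\\
g_S&=\tfrac12\psi^2-c\,\Pi_\ell(\psi)\,h(s,\phi),\\
f&=c\big(\Phi(x)+h(s,w,\theta)\big)-\psi .
\end{aligned}\tag{6}$$

The term $h$ cancels in $f$, so $f$ depends on the keys and on $o$, but not on the noises $\xi$. To reach any dimension $d\ge3m+1$, add unused questioner coordinates with quadratic loss.

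### B.3 Regularity and Stationary Points

**Lemma B.4** (Validity). *For a sufficiently small $c=c(p)$, the instance (6) satisfies Assumptions 2.1 and 2.2. Moreover, $F=c\Phi$, $y^\star(0)=0$ and $F(0)-\inf F\le1$.*

*Proof.* The coupling $\Pi_\ell(\psi)h(s,\phi)$ has the form $\ell^3\,\Xi((s,\phi,\psi)/\ell)$. Each derivative of $\Xi$ has a bound depending only on its order, because the bumps have disjoint supports and $\|A_i\|\le16$. The $j$th derivative of the coupling is therefore $\mathcal O(\ell^{3-j})$, which by (2) is bounded for $2\le j\le p$.

Choose $c$ so that $c$ times each of these bounds is at most $1/2$. Then $\|D_yG-I\|\le1/2$, and Assumption 2.1 holds.

Since $|h|\le C\ell^2$, we may also require $c|h|\le\ell$. The point $\psi=ch(s,\phi)$ is then stationary for the strongly convex solver loss, so it is the best response. The questioner's best response is $(w,\theta)$. Hence $F=c\Phi$ and $y^\star(0)=0$.

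Consider the strips $k-1\le t\le k$ for $1\le k\le n$, together with the half-spaces $t\le0$ and $t\ge n$. On each, at most two functions $Z_j$ vary and at most one summand of $\Gamma$ is present. These terms have $C$-Lipschitz gradients. The remaining terms are linear in $t$ or separable over the blocks $u_j$, with uniform smoothness bounds. As $U$ is $C^1$, its gradient is globally $C$-Lipschitz. With (5), this shows that $\nabla f$ is $cC$-Lipschitz. Also $\|\nabla_yf\|=1$.

Finally, $\Phi(0)\le0$ and $W\ge-|h|\ge-C$. Since $t/4-Z_0(t)\ge-1$, we have $U\ge-Cn$. As $n\delta^2=1$, it follows that $F(0)-\inf F\le cC$. Decrease $c$ once more. □

**Lemma B.5** (No early stationary point). *If $\|\nabla\Phi(x)\|\le\nu\delta$, then $\omega_n>0$.*

*Proof.* The hypothesis gives $\|\nabla_{(w,\theta)}W\|\le\nu\delta(1+C_2)=\delta/32$, so Lemma B.3 applies. If $s$ is in the middle half of checkpoint $k$, then $\|w/\delta-b_k\|\le1/16+1/16$, and so $\Lambda_k=1$.

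Pass to the rescaled variables. We have $\|\nabla_uU\|\le1$ and $|\partial_tU|\le1+C_1/\nu$. With $S=\sum_k\zeta_k(t)\omega_k$, we also have $\partial_tU=B(1/4-S)-\partial_t\Gamma$. The choice of $B$ gives

$$1/8<S<3/8.\tag{7}$$

For $k\ge1$,

$$\nabla\omega_k=-16\sqrt{\omega_k}\,(u_k-o_k),\qquad\nabla\chi_k=-\tfrac12\sqrt{\chi_k}\,(u_k-o_k).$$

Both functions enter $U$ with nonpositive coefficients. Hence $\nabla_{u_k}U=o_k+(1+c_k)(u_k-o_k)$ for some $c_k\ge16B\sqrt{\omega_k}$, and

$$\|u_k-o_k\|\le2/(1+c_k).$$

In particular, $\sqrt{\chi_k}\ge1/2$. Call an index $k$ *set* if $\omega_k\ge9/16$. Index $0$ is set, and so is every $k\ge1$ with $c_k\ge7$.

By (7), some index with positive weight has $\omega_k>1/8$, and is therefore set. Suppose a second index $j$ has positive weight. Then $t$ is in the middle half of the cell joining the two indices, where $\alpha=\Lambda=1$. If $j\ge1$, that summand of $\Gamma$ gives $c_j\ge64\cdot\frac9{16}\cdot\frac14=9$. So every index with positive weight is set.

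If $t\le n$, this yields $S\ge9/16$, contradicting (7). Thus $t>n$, and $\zeta_n\omega_n=S>0$. □

### B.4 The Information in a Unilateral Query

**Lemma B.6** (Query lower bound). *Draw (6) conditionally on $\mathcal E$. An algorithm making fewer than $N$ unilateral queries outputs a point with $\omega_n>0$ with probability at most $3/8$.*

*Proof.* Fix the algorithm's random seed. Pad its run to $N-1$ queries and treat its output as query $N$.

Write a queried policy as $\phi=(\phi_w,\phi_1,\phi_2)$. The LL part of the answer, including the best responses, depends on the instance only through

$$\big\langle A_i[\Pi(\phi_1/\ell),\Pi(\phi_2/\ell)],\ \Pi(\phi_w/\ell)\big\rangle,\qquad i=\lfloor s/\ell\rfloor,\tag{8}$$

which we read as zero if $i$ is out of range. This is one linear functional of the tensors, determined by the query. Outside $\mathcal E$, define answers by the same formulas and extend the algorithm measurably.

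*Step 1: sequential disclosure.* Let $U^{[j]}$ be $U$ with all summands of index $k>j$ deleted, including those of $\Gamma$. It depends only on $o_1,\dots,o_j$ and the keys of checkpoints up to $j$.

Simulate the algorithm with a counter $j$, initially zero. At each query with $j<n$, increase $j$ by one if either of the following holds:

- cell $j+1$ is not a checkpoint;
- cell $j+1$ is a checkpoint and the query passes the test $\|w/\delta-b_{j+1}\|\le1/4$.

Then answer using $U^{[j]}$ in place of $U$.

Call a query *lucky* if $\omega_k>0$ for some $k$ above the value of the counter before that query. At any other query, all deleted terms vanish together with their gradients. Indeed, $\omega_k=0$ implies $\nabla\omega_k=0$, and a failed test makes $\Lambda_{j+1}$ vanish near the query. So the simulation agrees with the real run until the first lucky query.

Conditionally on the tensors, the keys and the simulated history, each undisclosed $o_k$ is uniform. A point lies within distance $1/2$ of at most one basis vector. A lucky query therefore occurs with probability at most $Nn/M=1/8$, also conditionally on $\mathcal E$.

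Without a lucky query, success requires the counter to reach $n$. Call this event $\mathcal R$. We bound $\Pr(\mathcal R\cap\mathcal E)$ under the unconditioned law.

*Step 2: fixing the disclosure times.* Fix $o$ and a set of $n$ increment times among the $N$ queries. There are at most $2^N$ such sets. Consider the *forced run*, which increments at exactly those times, whatever the tests say. On $\mathcal R$, the simulation coincides with some forced run in which the tests succeed at all $T$ checkpoint increments.

View the tensors as a single vector $A=\mathbf b+\boldsymbol\xi$, of dimension at least $mT\ge N$. In a forced run, apply Gram–Schmidt to the successive functionals (8). When a functional is linearly dependent on earlier ones, supply a new orthogonal direction by a fixed rule. This produces orthonormal vectors $q_1,\dots,q_N$. Put $z_i=\sqrt m\,\langle q_i,A\rangle$. Query $i$ and the vector $q_i$ are functions of $z_1,\dots,z_{i-1}$ and the keys disclosed earlier.

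Given $\mathbf b$ and $z_1,\dots,z_{i-1}$, the component of $\boldsymbol\xi$ orthogonal to $q_1,\dots,q_{i-1}$ retains its Gaussian law. So $z_i$ is conditionally Gaussian with variance $1/1024$. The density of $z$ given $\mathbf b$ is therefore at most $(1024/2\pi)^{N/2}$. On $\mathcal E$, Bessel's inequality gives

$$\|z\|^2\le m\cdot16^2\cdot4T=1024\,mT.$$

*Step 3: integrating over transcripts.* A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi\mathrm eR^2/k)^{k/2}$. Consequently, a key lies in a fixed ball of radius $1/4$ with probability at most $(\sqrt{\mathrm e}/4)^m\le2^{-m}$.

For a fixed vector $z\in\mathbb R^N$, the guess at each checkpoint increment is a function of earlier keys only. The set of $\mathbf b$ that pass all $T$ tests thus has prior measure at most $2^{-mT}$. By the density bound and Fubini's theorem, the probability that $\mathcal E$ holds and the forced run passes all $T$ tests is at most

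$$2^{-mT}\Big(\frac{1024}{2\pi}\Big)^{N/2}\Big(\frac{2\pi\mathrm e\cdot1024\,mT}{N}\Big)^{N/2}.$$

Sum over the increment times and average over $o$. The function $N\mapsto(Q/N)^{N/2}$ increases for $N\le Q/\mathrm e$, and $N\le mT/64$. Hence

$$\Pr(\mathcal R\cap\mathcal E)\le2^{-mT}\Big(\frac{2^{22}\mathrm e\,mT}N\Big)^{N/2}\le2^{-mT}(2^{28}\mathrm e)^{mT/128}\le2^{-3mT/4}.$$

By (4), $\Pr(\mathcal R\mid\mathcal E)\le2^{T-3mT/4}\le1/4$. Adding the probability of a lucky query proves the lemma. □

### B.5 Completing the Proofs

*Proof of the lower bounds in Theorem 4.1.* Carmon et al. (2020) prove the following. For functions with a fixed gradient Lipschitz constant and a fixed initial gap, in unrestricted dimension, randomized algorithms need $\Omega(\epsilon^{-2})$ value-and-gradient queries to find an $\epsilon$-stationary point with probability above $1/2$. Taking $f=f(x)$ and decoupled quadratic losses gives this bound for both of our oracles.

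Put $m=\lfloor(d-1)/3\rfloor$. If $m<m_0$, that bound suffices. Otherwise, let $\delta$ be the smallest integer power of $4$ with $c\nu\delta\ge2\epsilon$. Then $\delta=\Theta(\epsilon)$, and $\delta\le1$ for small $\epsilon_0$. For any $r_1,r_2$ satisfying (2), Lemmas B.4–B.6 and (3) give

$$\mathsf U_p(d,\epsilon)\ge\lfloor mT/64\rfloor=\Omega\big(m/(r_2\delta^2)\big).\tag{9}$$

For $p=3$, take $r_1=r_2=1$ to obtain $\Omega(d\epsilon^{-2})$.

Let $p\ge4$. If $m^3\delta<4$, then $(d/\epsilon)^{3/2}=\mathcal O(\epsilon^{-2})$ and there is nothing more to prove. Otherwise, let $r_1$ be the largest power of $4$ not exceeding $\min\{m,1/\delta\}$. Let $r_2$ be the largest power of $4$ with $r_1r_2^2\delta\le1$. Then $1/16<\ell\le1$.

If $r_1=1/\delta$, then $r_2=1$. If not, $r_1>m/4$ and $r_2\le2/\sqrt{m\delta}\le m$. So (2) holds. Since $1/r_2\ge\sqrt{r_1\delta}$, the bound (9) is

$$\Omega\big(m\sqrt{r_1}\,\delta^{-3/2}\big)=\Omega\big(\min\{(d/\epsilon)^{3/2},d\epsilon^{-2}\}\big).\qquad\square$$

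*Proof of Corollary 4.2.* Draw the question $\mathsf q\sim N(\phi,\tau I)$ and the answer $\mathsf a\sim N(\psi,\tau)$ independently. Use centered references with the same covariances, and KL weights $\tau$. The weighted KL terms are $\|\phi\|^2/2$ and $\psi^2/2$. Zero rewards give the decoupled games used above. For (6), take

$$r_{x,Q}=\langle(w,\theta),\mathsf q\rangle-\tfrac12\|(w,\theta)\|^2,\qquad r_{x,S}=c\,\Pi_\ell(\mathsf a)\,h(s,\mathsf q),$$

ignoring the unused coordinates. This reproduces $g_Q$ and replaces the coupling in $g_S$ by its Gaussian average.

Averaging preserves the derivative bounds and strong monotonicity. It changes $G$ and $DG$ uniformly by $\mathcal O(\sqrt{d\tau})$, and hence changes $y^\star$, $F$ and $\nabla F$ by the same order. For small $\tau$, Assumption 2.2 still holds, and every $\epsilon$-stationary point satisfies $c\|\nabla\Phi\|\le2\epsilon\le c\nu\delta$. Lemma B.5 therefore applies.

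The Gaussian blocks are independent, so averaging replaces each cutoff in the coupling by its own average. The LL answer is again determined by one linear functional of the tensors, and the proof of Lemma B.6 is unchanged. □

*Proof of Corollary 4.3.* If $d>1/\epsilon$, use the direct variant. Otherwise, use full queries only for the refreshes in Algorithm 1. By Lemmas B.1 and B.2, their number is

$$\mathcal O\Big(d+\frac1{\epsilon\rho_1}+\frac d{\epsilon\rho_2}\Big)=\mathcal O(\sqrt d\,\epsilon^{-3/2}).$$

Conversely, a full query to (6) reads at most $d$ linear functionals of the tensors, namely (8) and its $\phi$-derivatives. The proof of Lemma B.6 allows any functional determined by the past, so a full query can be treated as $d$ consecutive queries at one point. Budgets of $N_{\rm u}$ unilateral and $N_{\rm f}$ full queries must therefore satisfy

$$N_{\rm u}+dN_{\rm f}=\Omega\big(\min\{(d/\epsilon)^{3/2},d\epsilon^{-2}\}\big).$$

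When $d\epsilon^{1/3}\to\infty$, the term $N_{\rm u}=\mathcal O(\epsilon^{-2})$ is negligible against the right side. Dividing by $d$ gives the claim. □
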